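\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\title{Certifying generalization at the optimal stability rate\\ without assuming stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $\gamma$-uniformly stable algorithm on $n$ samples with loss in $[0,1]$ has estimation error $O(\gamma\log(1/\delta)+\sqrt{\log(1/\delta)/n})$ with probability $1-\delta$. Feldman and Vondr\'ak (2019) proved this up to logarithmic factors, which were removed recently. The bound applies only to algorithms whose stability has been proved, and few such proofs are known outside convex optimization.

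We show that the same bound can be certified with no assumption on the algorithm. We give a test that uses $2r$ held-out points and reruns the algorithm $O(\log r\log(1/\delta))$ times as a black box. For \emph{every} algorithm and distribution, the probability that it accepts while the estimation error exceeds $O(\log(1/\delta)/r+r/n)$ is at most $\delta$. It accepts every $\frac1{16r}$-uniformly stable algorithm with probability $1-\delta$. Thus $\sqrt n$ held-out points can do the work of a test set of size $n$. If distances between trained models can be measured, no held-out data is needed, at a logarithmic cost in the stability term. Non-adaptive resampling schemes, which include cross-validation and the bootstrap, need exponentially many runs to reach this accuracy. The proof also gives a single generalization theorem for differential privacy and uniform stability: when a private mechanism selects a stable algorithm on the same data, the two error bounds add.
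\end{abstract}

\section{Introduction}
Let $S=(s_1,\ldots,s_n)$ be drawn i.i.d.\ from an unknown distribution $\cP$ over a domain $Z$. A learning algorithm maps $S$ to a model, and we write $M(S,z)\in[0,1]$ for the loss of that model at $z$. The true loss is $\E_\cP[M(S)]=\E_{z\sim\cP}[M(S,z)]$, the empirical loss is $\cE_S[M(S)]=\frac1n\sum_iM(S,s_i)$, and the \emph{estimation error} is
\[
\Delta_S(M)=\big|\E_\cP[M(S)]-\cE_S[M(S)]\big| .
\]
The algorithm is \emph{$\gamma$-uniformly stable} if replacing one element of any dataset changes $M(S,z)$ by at most $\gamma$ for every $z$. The worst-case estimation error of such algorithms is now known up to a constant factor. We ask whether an equally strong conclusion can be reached when we can run $M$ but know nothing about it.

The question matters because stability is hard to establish. It is known for regularized convex problems and for gradient descent on convex losses \cite{BE02,SSSS10,HRS16}. Without convexity, the available bounds deteriorate quickly with the length of training. An algorithm may well be insensitive to its data in the cases one cares about, but observing this in a few experiments does not allow one to invoke a theorem whose hypothesis concerns all datasets.

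The standard method that needs no assumptions is a holdout set. With $b$ held-out points it has accuracy $1/\sqrt b$. To match the accuracy $1/\sqrt n$ that stability provides when $\gamma=1/\sqrt n$, one must therefore withhold a constant fraction of the data from training.

\subsection{Prior work}
Bousquet and Elisseeff \cite{BE02} proved a high-probability bound whose stability term is $\gamma\sqrt{n\log(1/\delta)}$. Feldman and Vondr\'ak reduced this term to $\sqrt{\gamma\log(1/\delta)}$ \cite{FV18} and then to $\gamma\log n\log(n/\delta)$ \cite{FV19}. Bousquet, Klochkov and Zhivotovskiy \cite{BKZ20} obtained $\gamma\log n\log(1/\delta)$. Finally, Nguyen-Cung and Nguyen \cite{NN26a} showed that with probability $1-\delta$,
\begin{equation}\label{eq:opt}
\Delta_S(M)=O\Big(\gamma\log(1/\delta)+\sqrt{\log(1/\delta)/n}\Big).
\end{equation}
This is tight whenever the right side is below a constant \cite{Dew26,NN26b}. All these results take stability as a hypothesis. So do the bounds under weaker notions of stability (e.g.~\cite{DW79,KN02,AS19}) and the confidence intervals for cross-validation in \cite{BBJM20}.

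The obvious way to discharge the hypothesis is to test it. Kim and Barber \cite{KB23} showed that this fails: an assumption-free black-box test for a distributional form of stability has little power unless the number of available samples is many times $n$. Luo and Barber \cite{LB24} proved a similar limitation for the risk of an algorithm averaged over training sets. These results leave open what can be certified about the one model that was actually trained.

\subsection{Our contribution}
We show that the conclusion \eqref{eq:opt} can be certified directly. A \emph{call} to $M$ trains it on a dataset assembled from the available points and returns the losses on all available points. We write $d(\cdot,\cdot)$ for the Hamming distance.

\begin{thm}\label{thm:main}
For all integers $1\le r\le n$ and $\delta\in(0,1)$ there is a randomized test that uses $S$, a holdout set of $2r$ further samples from $\cP$, and $O(\log(2r)\log(2/\delta))$ calls to $M$, and has the following properties.
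\begin{enumerate}
\item \emph{(Soundness.)} For every $M\colon Z^n\times Z\to[0,1]$ and every $\cP$,
\[
\Pr\Big[\text{the test accepts and }\ \Delta_S(M)>\frac{4\ln(4/\delta)}{r}+\frac{2r}{n}\Big]\le\delta .
\]
\item \emph{(Completeness.)} If $M$ is $\gamma$-uniformly stable and $\gamma\le\frac1{16r}$, then for every $S$ and every holdout set the test accepts with probability at least $1-\delta$. It suffices that $\|M(T)-M(S)\|_\infty\le\gamma\, d(T,S)$ for the observed $S$ and all $T$ with $d(T,S)\le2r$.
\end{enumerate}
\end{thm}

The accuracy improves as $1/r$, where an ordinary holdout set gives $1/\sqrt r$, until it reaches the sampling error of the whole training set. For $r\approx\min\{1/(16\gamma),\sqrt{n\log(1/\delta)}\}$ the certified bound is \eqref{eq:opt}. Soundness and completeness together imply \eqref{eq:opt} for all stable algorithms, so no test can certify an asymptotically better bound for this class. The value of $\gamma$ need not be known (Corollary~\ref{cor:ci}). The test does not certify that $M$ is stable, which is why it avoids the obstruction of \cite{KB23}. For a randomized algorithm one fixes the seed, and the certificate then concerns the model produced with that seed.

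Often one can also compute a number $D(T,T')\ge\|M(T)-M(T')\|_\infty$, for example the Lipschitz constant of the loss times the distance between two parameter vectors. Then the holdout set can be dropped. The resulting bound is still at least as strong as the one that \cite{FV19} proved under the stability assumption.

\begin{thm}\label{thm:nohold}
For $n\ge4$, $\gamma>0$ and $\delta\in(0,1)$ there is a test that uses only $S$ and $O(\log^2n\,\log(\log(n)/\delta))$ calls to $M$ and $D$, such that for every $M$ and $\cP$,
\[
\Pr\Big[\text{the test accepts and }\ \Delta_S(M)>c\Big(\gamma\log n\,\log\frac{\log n}{\delta}+\sqrt{\frac{\log(2/\delta)}n}\Big)\Big]\le\delta .
\]
If $D(T,T')\le\gamma\,d(T,T')$ for all $T,T'$, the test accepts with probability at least $1-\delta$.
\end{thm}

Our tests choose each training set using the losses of the previous model. This is necessary. Call a test \emph{$(\alpha,\delta)$-sound} if $\Pr[\text{accept and }\Delta_S(M)>\alpha]\le\delta$ for all $M$ and $\cP$. Call it \emph{$\gamma$-complete} if it accepts every $\gamma$-uniformly stable algorithm with probability at least $2/3$, for all $\cP$.

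\begin{thm}\label{thm:lower}
Consider an $(\alpha,\delta)$-sound, $\gamma$-complete test that has $b$ holdout points and accesses $M$ only through at most $q\ge1$ calls. Let $0<\alpha\le1/4$, $0<\delta\le1/3$ and $0<\gamma\le1$.
\begin{enumerate}
\item[(a)] We have $4\alpha b\ge\ln\frac1{6q\delta}$.
\item[(b)] If the test chooses all its calls before seeing any answer, then
\[
\alpha\ge\frac{1}{140\sqrt{(b+1/\gamma)\ln(2q+2)}}-\frac2{\sqrt n}.
\]
\end{enumerate}
\end{thm}

By (a), the $O(\log(1/\delta)/\alpha)$ holdout points with which Theorem~\ref{thm:main} reaches accuracy $\alpha$ are optimal once $\delta\le(6q)^{-2}$, and Theorem~\ref{thm:nohold} needs some access beyond calls. Part (b) covers every test based on $k$-fold cross-validation, leave-one-out or the bootstrap. For $b=1/\gamma=\sqrt n$ and polynomially many runs, these certify no better than $n^{-1/4}/\sqrt{\log n}$. At constant confidence, Theorem~\ref{thm:main} certifies $O(n^{-1/2})$ with $O(\log n)$ runs.

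\paragraph{Proof approach:}
The test sets itself a puzzle. It picks $r$ holdout points, favoring those with high loss, and hides them among the training points. It then draws a random rule that selects $r$ points according to the losses of a model. The rule is conditioned to select exactly the hidden points when given the trained model. The test now forgets where they are. It repeatedly retrains without the currently selected points and applies the rule again, and it succeeds if it finds the hidden points.

If the true loss exceeds the empirical loss by $t\gg r/n$, a change of measure shows that no procedure finds them with probability above $e^{-\Omega(tr)}$. If the algorithm is stable, then with constant probability the number of mistakes halves in every round.

\subsection{Applications}
\paragraph{Privacy and stability:}
Differential privacy also implies generalization with high probability \cite{DFH15a,BNS16}. Feldman and Vondr\'ak \cite{FV19} noted that no way was known to relate that theory to uniform stability. The two lemmas behind our test give a common generalization.

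\begin{thm}\label{thm:dp}
Let $W$ be an $(\epsilon,\delta_0)$-differentially private mechanism with $0<\epsilon\le1$. For each of its outputs $w$, let $M_w$ be a $\gamma$-uniformly stable algorithm with range $[0,1]$. With probability at least $1-\delta-16n^2\delta_0/\epsilon$ over $S\sim\cP^n$ and $w\sim W(S)$,
\[
\Delta_S(M_w)\le4\epsilon+c\Big(\gamma\log(2/\delta)+\sqrt{\log(2/\delta)/n}\Big).
\]
\end{thm}

An analyst may thus explore the data privately and then train a stable, non-private model on the same data. Combining \eqref{eq:opt} with the max-information bound for privacy \cite{DFH15b} would instead leave a term $\gamma\epsilon^2n$, which is of order $1$ at $\gamma=n^{-1/2}$ and $\epsilon=n^{-1/4}$. For $\gamma=0$ and $\delta_0>0$, our failure term is larger than that of \cite{BNS16} by a factor of order $n^2$.

\paragraph{Prediction privacy:}
For algorithms with $\eta$-private predictions, the moment bound of Dwork and Feldman \cite{DF18} leads to a relative error of order $\sqrt{\eta\log(1/\delta)}$. Stability gives an additive error of order $\eta\log(1/\delta)$, and neither bound implies the other. We obtain a \emph{relative} error of order $\eta\log(1/\delta)$, plus sampling error (Corollary~\ref{cor:pred}).

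\paragraph{(Stochastic) gradient descent:}
Our test is sound for gradient descent on arbitrary losses. For the usual step sizes, it accepts whenever the updates on the observed dataset are non-expansive near the observed trajectory (Corollary~\ref{cor:gd}). The user does not have to verify this condition.

\subsection{Other related work}
Sample compression, scenario optimization and PAC-Bayes bounds also give certificates that are computed after training \cite{LW86,CG18,DR17}. They require the model to be determined by few samples or to carry little information about the data. Stable algorithms need have neither property.

Several ingredients of our proofs have earlier sources. Comparing the $r$-th powers of the true and empirical loss by exchanging $r$ points is the moment method of \cite{DFH15a,DF18}, which gives $\sqrt\gamma$ for stable algorithms. Hiding the training set in a larger sample is central to conditional mutual information \cite{SZ20} and to privacy auditing \cite{SNJ23}. There, recovering the hidden split is evidence of leakage, whereas here it certifies generalization. Coupling by exponential clocks is a standard form of correlated sampling (see \cite{LA21}). Lemma~\ref{lem:sound} can be viewed as a discrete relative of Ramer's change-of-variables formula for Gaussian measures \cite{Ram74}. The proof of Theorem~\ref{thm:nohold} uses the clamping and the dyadic scales of \cite{FV19}, with a telescoping sum as in \cite{BKZ20}.

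\section{Preliminaries}
All functions are assumed measurable, $\log$ is to base $2$, and $c$ denotes an absolute constant. We write $S^{i\gets z}$ for $S$ with its $i$-th element replaced by $z$. An algorithm is a fixed function, so it keeps no state between calls. The \emph{available points} are the training points, the holdout points and one fixed point $z_0\in Z$, which can stand for a missing example. A call may repeat and reorder them.

A mechanism $W$ is \emph{$(\epsilon,\delta_0)$-differentially private} \cite{DMNS06} if $\Pr[W(S)\in A]\le e^\epsilon\Pr[W(T)\in A]+\delta_0$ for all events $A$ whenever $d(S,T)\le1$. We take its range to be countable and write $p(S,w)=\Pr[W(S)=w]$. The proofs are the same for densities with respect to a common measure.

\paragraph{Exponential clocks:}
Let $\tau_i$ be independent exponential variables of rate $1$, let $a_i>0$, and put $A=\sum_ia_i$. The minimum $\theta$ of the ratios $\tau_i/a_i$ is attained at $k$ with probability $a_k/A$. Conditioned on this event, $\theta$ is exponential with rate $A$. Moreover, the differences $\tau_i/a_i-\theta$ for $i\ne k$ are exponential with rates $a_i$, independent of each other and of $\theta$. In particular, the conditional distribution is easy to sample.

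We also use a classical inequality for the empirical distribution function.

\begin{lem}[Daniels \cite{Dan45}]\label{lem:daniels}
If $V_1,\ldots,V_r$ are independent and uniform on $[0,1]$ and $\lambda\ge1$, then
\[
\Pr\big[\exists x>0:\ |\{j:V_j\le x\}|\ge\lambda rx\big]\le1/\lambda .
\]
\end{lem}

By monotone coupling, the same holds for independent non-negative $V_j$ with $\Pr[V_j\le x]\le x$ for all $x\ge0$.

\section{Proof of the Main Result}
\subsection{Overview of our approach}
We work with a positive function $f$, such as $(1+M)/2$, and compare two ways of choosing a point with probability proportional to $f(S,\cdot)$. For a fresh point, the normalizing constant is the true mean of $f$. For a point of the dataset, it is the empirical mean.

Our trial draws the hidden points in the first way and conditions the selection rule as if they had been drawn in the second way. In the joint density, the values of $f$ at the hidden points cancel. This cancellation removes the $1/\sqrt r$ noise of an ordinary holdout estimate. What remains is the ratio of the two means, raised to the power $r$. When this is small, each candidate solution of the puzzle carries little probability, and so a decoder that names one candidate is rarely right.

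\subsection{A single trial}
Fix $f\colon Z^n\times Z\to(0,1]$ and disjoint non-empty blocks $B_1,\ldots,B_r\subseteq[n]$. Put
\[
C_j=B_j\cup\{n+j\},\qquad H=C_1\times\cdots\times C_r .
\]
For $u\in Z^{n+r}$ and $h\in H$, to \emph{swap by $h$} is to exchange the entries in positions $h_j$ and $n+j$, for every $j$. Let $u^h\in Z^n$ consist of the first $n$ entries after this swap. So $u^h$ is the training set that leaves out $u_{h_1},\ldots,u_{h_r}$, and
\begin{equation}\label{eq:dist}
d(u^h,u^{h'})\le2\,d(h,h').
\end{equation}
Given $u$ and clocks $\tau\in(0,\infty)^{n+r}$, define the selection rule $F\colon H\to H$ by
\[
F(h)_j=\mathop{\mathrm{argmin}}_{i\in C_j}\ \frac{\tau_i}{f(u^h,u_i)},
\]
with ties broken by index. One evaluation of $F$ takes one call to $f$.

The trial receives $S$ and points $y_1,\ldots,y_r$, and has three steps.
\begin{enumerate}
\item \textbf{Hide.} Draw $h^*$ uniformly from $H$. Let $u$ be $(s_1,\ldots,s_n,y_1,\ldots,y_r)$ swapped by $h^*$. Then $u^{h^*}=S$ and $u_{h^*_j}=y_j$.
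\item \textbf{Plant.} Draw independent rate-$1$ exponential clocks $\tau$, conditioned on $F(h^*)=h^*$.
\item \textbf{Decode.} Starting from $(n+1,\ldots,n+r)$, apply $F$ a total of $\lfloor\log r\rfloor+1$ times. The trial \emph{succeeds} if the result is $h^*$.
\end{enumerate}
The result of the last step depends only on $u$ and $\tau$. We denote it by $\hat h(u,\tau)$.

\subsection{Overfitting prevents recovery}
Let $\mu(S)=\E_\cP[f(S)]$, and let $Q_S$ be the distribution with density $f(S,\cdot)/\mu(S)$ with respect to $\cP$. Define
\[
\rho_j(S)=\frac{|C_j|\,\mu(S)}{1+\sum_{i\in B_j}f(S,s_i)} .
\]
The next lemma assumes nothing about how $f$ depends on $S$. The function $\phi$ is needed only in Section~\ref{sec:apps}.

\begin{lem}\label{lem:sound}
Let $S\sim\cP^n$ and, given $S$, let $y_1,\ldots,y_r$ be i.i.d.\ from $Q_S$. For every $\phi\colon Z^n\to[0,\infty)$,
\[
\E\Big[\one\{\text{the trial succeeds}\}\cdot\phi(u_1,\ldots,u_n)\prod_{j=1}^r\rho_j(S)\Big]\le\E[\phi(S)] .
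\]
\end{lem}

\begin{proof}
Let $\nu$ be the distribution of $(u,\tau)$ in which $u\sim\cP^{n+r}$ and the clocks are independent rate-$1$ exponentials, independent of $u$. We compute the density of $(u,\tau,h^*)$ in the trial with respect to the product of $\nu$ and the counting measure on $H$.

Swapping by a fixed $h$ preserves $\cP^{n+r}$. Hence the density of $(u,h^*)$ at $(u,h)$ is
\[
\prod_j\frac{f(u^h,u_{h_j})}{|C_j|\,\mu(u^h)} .
\]
Put $A_j(u,h)=\sum_{i\in C_j}f(u^h,u_i)$. Unconditioned clocks satisfy $F(h)=h$ with probability $\prod_jf(u^h,u_{h_j})/A_j(u,h)$. So the conditional density of the planted clocks is
\[
\one\{F(h)=h\}\prod_j\frac{A_j(u,h)}{f(u^h,u_{h_j})} .
\]
The product of these two expressions is
\[
\one\{F(h)=h\}\prod_j\frac{A_j(u,h)}{|C_j|\,\mu(u^h)}\ \le\ \prod_j\frac1{\rho_j(u^h)} .
\]
The inequality holds because $f\le1$ and the points $(u_i)_{i\in C_j}$ are the entries of $u^h$ in $B_j$ together with $u_{h_j}$. Since $S=u^{h^*}$, the expectation in the lemma is at most
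\[
\E_\nu\Big[\sum_{h\in H}\one\{h=\hat h(u,\tau)\}\,\phi(u_1,\ldots,u_n)\Big]=\E_\nu[\phi(u_1,\ldots,u_n)] .\qedhere
\]
\end{proof}

Call the blocks \emph{balanced} if they partition $[n]$ and each has size at least $\lfloor n/r\rfloor$. Then $|C_j|\ge n/r$, and the AM--GM inequality gives
\begin{equation}\label{eq:rho}
\prod_{j=1}^r\rho_j(S)\ge\rho(S)^r,\qquad\text{where }\ \rho(S)=\frac{\mu(S)}{\cE_S[f(S)]+r/n}.
\end{equation}
Since $1-1/\rho\le\ln\rho$, we also have
\begin{equation}\label{eq:gap}
\mu(S)-\cE_S[f(S)]\le\mu(S)\ln\rho(S)+r/n .
\end{equation}

\subsection{Stability ensures recovery}
\begin{lem}\label{lem:complete}
Fix $S$, $y_1,\ldots,y_r$ and $h^*$. Suppose that $|\ln f(T,z)-\ln f(S,z)|\le d(T,S)/(16r)$ for all $z$ and all $T$ with $d(T,S)\le2r$. Then the trial succeeds with probability at least $1/2$ over the clocks.
\end{lem}

\begin{proof}
Consider the ratios $\tau_i/f(S,u_i)$ for $i\in C_j$. The smallest, $\theta_j$, is attained at $h^*_j$. Write the second smallest as $\theta_j+\theta'_j$, and define the \emph{margin} $V_j=\ln(1+\theta'_j/\theta_j)$. The variables $\theta_j$ and $\theta_j'$ are independent exponentials whose rates $A$ and $A'$ satisfy $A'\le A$. Therefore
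\[
\Pr[V_j\le x]=1-\frac{A}{A+A'(e^x-1)}\le1-e^{-x}\le x .
\]
The conditioning acts on each block separately, so the margins are independent. Let $N(x)=|\{j:V_j\le x\}|$. By Lemma~\ref{lem:daniels}, with probability at least $1/2$ we have $N(x)\le2rx$ for all $x>0$. Assume this event.

Take any $h$ with $k=d(h,h^*)\ge1$. By \eqref{eq:dist}, replacing $S$ with $u^h$ changes the logarithm of each ratio by at most $k/(8r)$. So $F(h)_j=h_j^*$ whenever $V_j>k/(4r)$, and
\[
d(F(h),h^*)\le N\big(k/(4r)\big)\le k/2 .
\]
This holds for all $h\ne h^*$ simultaneously, and $F(h^*)=h^*$. The initial distance to $h^*$ is at most $r$, so after $\lfloor\log r\rfloor+1$ steps it is zero.
\end{proof}

\subsection{The test}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix balanced blocks and put $K=\lceil4\ln(2/\delta)\rceil$. Let $f^+=(1+M)/2$ and $f^-=1-M/2$. Both have range in $[1/2,1]$. For each $f\in\{f^+,f^-\}$, make the following \emph{attempt} $K$ times, with the same data and fresh randomness:
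\begin{quote}
Keep each holdout point $z$ independently with probability $f(S,z)$. If fewer than $r$ points are kept, fail. Otherwise run the trial with the first $r$ kept points.
\end{quote}
The test accepts if at least one attempt succeeds for each of $f^+$ and $f^-$. It makes at most $1+2K(\lfloor\log r\rfloor+1)$ calls.

\emph{Soundness.} Fix an attempt, and imagine extending the holdout set to an infinite i.i.d.\ sequence. Given $S$, the first $r$ kept points are then i.i.d.\ from $Q_S$. The attempt succeeds only if the trial on these points does. Lemma~\ref{lem:sound} with $\phi=1$, inequality \eqref{eq:rho} and Markov's inequality give
\[
\Pr\big[\text{the attempt succeeds and }\rho(S)^r>2K/\delta\big]\le\frac{\delta}{2K}.
\]
By a union bound, except with probability $\delta$, acceptance implies $\rho(S)^r\le2K/\delta\le(4/\delta)^2$ for both $f^+$ and $f^-$. For one of these two functions the left side of \eqref{eq:gap} equals $\Delta_S(M)/2$. As $\mu(S)\le1$, we get $\Delta_S(M)\le4\ln(4/\delta)/r+2r/n$.

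\emph{Completeness.} Both $\ln f^+$ and $\ln f^-$ are $1$-Lipschitz functions of the value of $M$, so Lemma~\ref{lem:complete} applies. Each of the $2r$ holdout points is kept with probability at least $1/2$, so at least $r$ are kept with probability at least $1/2$. Given the data, the attempts are independent and each succeeds with probability at least $1/4$. The test rejects with probability at most $2(3/4)^K\le\delta$.
\end{proof}

Trying several values of $r$ gives a confidence interval that is always valid and whose width adapts to the stability of the algorithm.

\begin{cor}\label{cor:ci}
Let $\Lambda=\ln(4\log(2n)/\delta)$. From $S$, $b\ge2$ holdout points and $O(\Lambda\log^2(2n))$ calls one can compute $\hat\alpha$ such that $\Pr[\Delta_S(M)>\hat\alpha]\le\delta$ for every $M$ and $\cP$. If $M$ is $\gamma$-uniformly stable, then with probability at least $1-\delta$,
\[
\hat\alpha\le c\big((\gamma+1/b)\Lambda+\sqrt{\Lambda/n}\big).
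\]
\end{cor}

\begin{proof}
Run the test with confidence parameter $\delta/\log(2n)$ for every power of two $r\le\min\{b/2,n\}$. Let $\hat\alpha$ be the minimum of $1$ and the values $4\Lambda/r+2r/n$ over the accepted $r$. Validity follows from a union bound. The second claim is trivial if $\gamma>1/16$ or $\Lambda>n$. Otherwise, apply completeness to the largest power of two not exceeding $\min\{1/(16\gamma),b/2,\sqrt{n\Lambda}\}$.
\end{proof}

\subsection{Removing the holdout set}
Dropping $k$ training points frees them for use as a holdout set, and it changes a stable model by at most $\gamma k$. A function of this range can be certified with $k$ holdout points to accuracy about $\gamma k\cdot\frac1k=\gamma$. We apply this observation at every dyadic scale.

\begin{proof}[Proof of Theorem~\ref{thm:nohold}]
If $\gamma>1/16$ or $\ln(8/\delta)>n$, the claimed bound exceeds $1$ and the test simply accepts. Otherwise let $r=2^L$ be the largest power of two not exceeding $\min\{1/(16\gamma),\sqrt{n\ln(8/\delta)},n/4\}$. For $0\le l\le L$, let $S_l$ be $S$ with its first $2^{l+1}$ entries replaced by $z_0$. Define
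\[
M_l=\mathrm{clamp}_{[0,1]}\Big(\frac12+\frac{M(S_l)-M(S_{l+1})}{32\gamma2^l}\Big)\quad(l<L),\qquad M_L=M(S_L),
\]
where clamping replaces a value by the nearest point of $[0,1]$. We regard $M_l$ as an algorithm on the last $n-2^{l+1}\ge n/2$ entries of $S$. A call to it takes at most two calls to $M$.

Apply Theorem~\ref{thm:main} to each $M_l$, with parameter $2^l$ and with the first $2^{l+1}$ entries of $S$ as the holdout set. Use confidence parameters $\delta_l=\delta/(2L)$ for $l<L$ and $\delta_L=\delta/2$. Accept if all these tests accept, $D(S,S_0)\le2\gamma$, and $D(S_l,S_{l+1})\le\gamma2^{l+1}$ for all $l<L$.

Suppose that $D\le\gamma d$. Then the distance checks pass and $M$ is $\gamma$-uniformly stable. Hence each $M_l$ has uniform stability at most $1/(16\cdot2^l)$, which proves completeness.

For soundness, note that including the first $2^{l+1}$ points changes the empirical mean of $M_l$ by at most $2^{l+1}/n$. So, except with probability $\delta$, acceptance implies
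\[
\big|\E_\cP[M_l]-\cE_S[M_l]\big|\le\frac{4\ln(4/\delta_l)}{2^l}+\frac{6\cdot2^l}n\qquad\text{for all }l\le L .
\]
The distance checks ensure that, on the observed dataset, no value is clamped at any point of $Z$. Thus
\[
M(S)=\big(M(S)-M(S_0)\big)+\sum_{l<L}32\gamma2^l\Big(M_l-\frac12\Big)+M_L,
\]
and the first term is at most $2\gamma$ in absolute value. It follows that
\[
\Delta_S(M)\le4\gamma+128\gamma\sum_{l<L}\ln(4/\delta_l)+\frac{64\gamma r^2}n+\frac{4\ln(8/\delta)}r+\frac{6r}n .
\]
The claim follows from $\gamma r\le1/16$, $L\le\log n$ and the choice of $r$.
\end{proof}

\section{Lower Bounds}
We prove Theorem~\ref{thm:lower}. Let $Z=\{0,1,\ldots,m\}$ with $z_0=0$, and let $\cP$ be uniform on $[m]$. We let $m\to\infty$ with all other parameters fixed, so the $n+b$ samples are distinct with probability $1-o(1)$. By averaging, soundness and completeness also hold for an algorithm drawn at random independently of the data.

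\begin{proof}[Proof of part (a)]
Mark each dataset in $Z^n$ independently with probability $1/(2q)$. For each marked $T$ and each $z\in[m]$ not in $T$, let $M(T,z)$ be an independent Bernoulli variable of mean $2\alpha$. All other values of $M$ are $0$.

With probability at least $2/3$, the data and the coins of the test are such that it accepts the zero algorithm. Fix such data and coins. They determine at most $q$ datasets that the test calls when all answers are zero. Consider the event that $S$ is marked, no other called dataset is marked, and $M(S)$ vanishes on the holdout set. Its probability is at least $\frac1{2q}\cdot\frac12\cdot(1-2\alpha)^b$.

On this event the test sees only zeros and accepts. The empirical loss is $0$, while the true loss exceeds $\alpha$ with conditional probability $1-o(1)$. Hence $\delta\ge(1-2\alpha)^b/(6q)\ge e^{-4\alpha b}/(6q)$.
\end{proof}

\begin{proof}[Proof of part (b)]
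Put $k=b+1/\gamma$ and $t=1/(140\sqrt{k\ln(2q+2)})$. For $A\subseteq[m]$, let $\nu_A$ be the distribution of a function $g\colon[m]\to\{0,1\}$ with independent values, of mean $\frac12+t$ on $A$ and $\frac12$ elsewhere. We set $g(0)=0$. Give each $g$ an independent rate-$1$ exponential clock $\tau_g$, and let $G_A$ minimize $\tau_g/\nu_A(g)$. Then $G_A\sim\nu_A$.

For a dataset $T$, let $A(T)$ be the set of its non-zero entries. Define
\[
\psi(T)=\max\{0,\,1-\gamma(n-|A(T)|)\},\qquad M(T,z)=\psi(T)\,G_{A(T)}(z).
\]
For every fixed $g$, the algorithm $M_g(T,z)=\psi(T)g(z)$ is $\gamma$-uniformly stable. We show that the test cannot tell $M$ from a random $M_g$.

Fix the coins and distinct data points, and let $U$ be the set of these $n+b$ points. The calls are now determined. Let $A_1,A_2,\ldots$ be the sets $A(T)$ for $T=S$ and for the called $T$ with $\psi(T)>0$. There are at most $q+1$ of them. Each is a subset of $U$ with $|U\setminus A_i|\le k$.

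We claim that all $G_{A_i}$ equal $G_U$ with probability at least $0.9$. Let $\nu^-$ and $\nu^+$ be the pointwise minimum and maximum of $\nu_U,\nu_{A_1},\nu_{A_2},\ldots$. If $\tau_g/\nu^-(g)<\tau_{g'}/\nu^+(g')$ for all $g'\ne g$, then $G_U$ and all $G_{A_i}$ equal $g$. These events are disjoint for different $g$, and each has probability at least $\nu^-(g)/\sum_{g'}\nu^+(g')$. For $g\sim\nu_U$, put $X_i=\ln(\nu_{A_i}(g)/\nu_U(g))$ and $X=\max_i|X_i|$. The probability of agreement is at least
\[
\frac{\sum_g\nu^-(g)}{\sum_g\nu^+(g)}\ge\frac{\E[e^{-X}]}{\E[e^X]}\ge\big(\E[e^X]\big)^{-2}.
\]
Each $X_i$ is a sum of at most $k$ independent terms of the form $-\ln(1\pm2t)$. These terms lie in $[-4t,4t]$ and have means in $[-4t^2,0]$. By Hoeffding's lemma, $\E[e^{\pm\lambda X_i}]\le e^{12\lambda^2t^2k}$ for $\lambda\ge1$. Taking $\lambda=40\ln(2q+2)$ gives
\[
\E[e^X]\le\big(\E[e^{\lambda X}]\big)^{1/\lambda}\le(2q+2)^{1/\lambda}e^{12\lambda t^2k}\le e^{1/20},
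\]
which proves the claim.

When there is agreement, the answers to all calls are those of $M_{G_U}$. The restriction of $G_U$ to $U$ is distributed as the restriction of a function $g\sim\nu_{[m]}$ drawn independently of the data. By completeness, the test accepts the answers of $M_{G_U}$ with probability at least $2/3-o(1)$.

By Chebyshev's inequality, $\cE_S[G_U]\ge\frac12+t-2/\sqrt n$ with probability at least $15/16$. Also $\E_\cP[G_U]=\frac12+o(1)$ with probability $1-o(1)$. So with probability at least $\frac23-\frac1{10}-\frac1{16}-o(1)>\frac13$, the test accepts $M$ and $\Delta_S(M)\ge t-2/\sqrt n-o(1)$. Soundness forces $\alpha\ge t-2/\sqrt n$.
\end{proof}

\section{Applications}\label{sec:apps}
\subsection{Differential Privacy and Uniform Stability}
We prove a statement that allows both multiplicative and additive changes in the loss.

\begin{thm}\label{thm:general}
Let $W$ be $(\epsilon,\delta_0)$-differentially private with $0<\epsilon\le1$, and let $\eta,\gamma\ge0$. Suppose that every $M_w$ has range $[0,1]$ and satisfies $M_w(S,z)\le e^\eta M_w(T,z)+\gamma$ whenever $d(S,T)\le1$. Let $a\in(0,1]$, and let $1\le r\le n$ be an integer with $r(\eta+\gamma/a)\le1/16$. With probability at least $1-\delta-8r^2\delta_0/(a\epsilon)$ over $S\sim\cP^n$ and $w\sim W(S)$,
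\[
\E_\cP[M_w(S)]-\cE_S[M_w(S)]\le\big(\E_\cP[M_w(S)]+a\big)\Big(2\epsilon+\frac{\ln(2/\delta)}r\Big)+\frac{2r}n .
\]
\end{thm}

\begin{proof}
Let $f_w=(M_w+a)/2$, which has range in $[a/2,1]$. Replacing one sample changes $\ln f_w$ by at most $\eta+\gamma/a\le1/(16r)$. Fix balanced blocks, and define $\rho_j$, $\rho$ and $Q_S$ using $f_w$. By \eqref{eq:rho} and \eqref{eq:gap}, it suffices to bound the probability of the event
\[
\mathcal B=\Big\{\prod_{j=1}^r\rho_j(S)>\frac2\delta\,e^{2\epsilon r}\Big\}.
\]

Given $S$ and $w$, draw $y_1,\ldots,y_r$ i.i.d.\ from $Q_S$ and draw $h^*$ uniformly from $H$. For $J\subseteq[r]$, let $T_J$ be $S$ with the entry in position $h_j^*$ replaced by $y_j$ for each $j\in J$. A replacement in a position larger than $n$ has no effect. Put
\[
Y_J=\frac{p(T_J,w)}{p(S,w)}\prod_{j\in J}\rho_j(S).
\]
We claim that for every fixed $J$ and every $\phi\ge0$,
\begin{equation}\label{eq:transfer}
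\E[Y_J\,\phi(T_J,w)]\le2\,\E[\phi(S,w)] .
\end{equation}
This is trivial for empty $J$. Otherwise, fix a value $v$ in the range of $W$ and consider the trial for $f_v$ that uses only the blocks in $J$. In this trial $(u_1,\ldots,u_n)=T_J$. By Lemma~\ref{lem:complete}, it succeeds with conditional probability at least $1/2$ given $S$, the $y_j$ and $h^*$. Lemma~\ref{lem:sound} therefore gives
\[
\E\Big[p(T_J,v)\,\phi(T_J,v)\prod_{j\in J}\rho_j(S)\Big]\le2\,\E[p(S,v)\,\phi(S,v)],
\]
where $S\sim\cP^n$ and all quantities are defined using $f_v$. Summing over $v$ proves \eqref{eq:transfer}.

Suppose that $\mathcal B$ occurs. The numbers $\ln\rho_j(S)-2\epsilon$ have a positive sum. Hence some cyclic shift of them has non-negative partial sums: start just after an index where the partial sum is smallest. Make the $r$ replacements in this cyclic order. Call the step from $J$ to $J\cup\{j\}$ \emph{bad} if $p(T_{J\cup\{j\}},w)<e^{-2\epsilon}p(T_J,w)$.

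If no step is bad, then $Y_{[r]}>2/\delta$. By \eqref{eq:transfer} with $\phi=1$ and Markov's inequality, this has probability at most $\delta$.

Otherwise, the first bad step $(J,j)$ has $Y_J\ge1$. At most $r^2$ pairs $(J,j)$ arise from cyclic orders. Fix one of them, and let
\[
\phi(T,v)=\Pr\big[p(T^{i\gets z},v)<e^{-2\epsilon}p(T,v)\big],
\]
where $i$ is uniform in $C_j$ and $z\sim\cP$. The density of $Q_S$ is at most $2/a$. So, given $S$, $w$ and $T_J$, this step is bad with probability at most $(2/a)\phi(T_J,w)$. By \eqref{eq:transfer},
\[
\Pr[Y_J\ge1\text{ and the step is bad}]\le\frac2a\,\E[Y_J\phi(T_J,w)]\le\frac4a\,\E[\phi(S,w)] .
\]
Finally, for $d(T,T')\le1$ let $A=\{v:p(T',v)<e^{-2\epsilon}p(T,v)\}$. Privacy gives $\Pr[W(T)\in A]\le e^{-\epsilon}\Pr[W(T)\in A]+\delta_0$, so this probability is at most $2\delta_0/\epsilon$. Hence $\E[\phi(S,w)]\le2\delta_0/\epsilon$. A union bound over the pairs completes the proof.
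\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
The claim is trivial if $\gamma>1/16$ or $\ln(4/\delta)>n$. Otherwise let $r=\lfloor\min\{1/(16\gamma),\sqrt{n\ln(4/\delta)}\}\rfloor$. Apply Theorem~\ref{thm:general} to $M_w$ and to $1-M_w$, with $\eta=0$, $a=1$ and confidence parameter $\delta/2$. This gives $\Delta_S(M_w)\le4\epsilon+2\ln(4/\delta)/r+2r/n$ with the stated probability.
\end{proof}

\subsection{Privacy-Preserving Prediction}
A randomized predictor has \emph{$\eta$-private predictions} \cite{DF18} if its output at each single point is $(\eta,0)$-differentially private. Let $M(S,z)\in[0,1]$ be its expected loss at $z$. Then $M(S,z)\le e^\eta M(T,z)$ whenever $d(S,T)\le1$.

\begin{cor}\label{cor:pred}
For every such $M$ and every $a\in(0,1]$, with probability at least $1-\delta$,
\[
\E_\cP[M(S)]-\cE_S[M(S)]\le c\,\big(\E_\cP[M(S)]+a\big)\Big(\eta\log(2/\delta)+\sqrt{\frac{\log(2/\delta)}{an}}\Big).
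\]
\end{cor}

\begin{proof}
The claim is trivial if $\eta>1/16$ or $an<\log(2/\delta)$. Otherwise apply Theorem~\ref{thm:general} with a constant mechanism $W$, $\delta_0=\gamma=0$ and $r=\lfloor\min\{1/(16\eta),\sqrt{an\log(2/\delta)}\}\rfloor$, and let $\epsilon\to0$.
\end{proof}

\subsection{Gradient Descent Without Convexity}
Let $\K\subseteq\mathbb R^d$ be closed and convex. Let the losses $\ell(\cdot,z)$ have range in $[0,1]$ and gradients of norm at most $1$ on $\K$. They need not be convex. Fix a starting point $x_0\in\K$ and rates $\eta_{t,i}\ge0$ independently of the data. As in \cite{FV19}, the rates encode both the step sizes and the batches. The algorithm computes $x_t=\Phi_{S,t}(x_{t-1})$, where
\[
\Phi_{S,t}(x)=\mathrm{proj}_\K\Big(x-\sum_i\eta_{t,i}\nabla\ell(x,s_i)\Big),
\]
and $M(S,z)$ is the loss of the last iterate. Put $\gamma=2\max_i\sum_t\eta_{t,i}$.

\begin{cor}\label{cor:gd}
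Let $r\le n$ satisfy $\gamma r\le1/16$. Suppose that on the observed dataset, $\|\Phi_{S,t}(x)-x_t\|\le\|x-x_{t-1}\|$ for all $t$ and all $x\in\K$ within distance $2\gamma r$ of $x_{t-1}$. Then the test of Theorem~\ref{thm:main} accepts with probability at least $1-\delta$.
\end{cor}

\begin{proof}
We localize the argument of \cite{HRS16}. Let $T$ differ from $S$ on a set $I$ of at most $2r$ positions, and let $x'_t$ be its iterates. For every $x$ we have $\|\Phi_{T,t}(x)-\Phi_{S,t}(x)\|\le2\sum_{i\in I}\eta_{t,i}$. By induction on $t$,
\[
\|x'_t-x_t\|\le2\sum_{t'\le t}\sum_{i\in I}\eta_{t',i}\le\gamma|I|\le2\gamma r,
\]
where the last bound allows the hypothesis to be applied at the next step. The losses are $1$-Lipschitz, so $\|M(T)-M(S)\|_\infty\le\gamma\,d(T,S)$.
\end{proof}

For example, consider full gradient descent with step sizes that sum to $\sqrt n$, so that $\gamma=2/\sqrt n$. If its updates satisfy the hypothesis, the test certifies an estimation error of $O(\log(2/\delta)/\sqrt n)$ using at most $\sqrt n/16$ holdout points. If they do not, the test may reject, and it remains sound.

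\begin{thebibliography}{BBJM20}\small
\bibitem[AS19]{AS19} K.~Abou-Moustafa and C.~Szepesv\'ari. An exponential Efron--Stein inequality for $L_q$ stable learning rules. \emph{ALT}, 2019.
\bibitem[BBJM20]{BBJM20} P.~Bayle, A.~Bayle, L.~Janson and L.~Mackey. Cross-validation confidence intervals for test error. \emph{NeurIPS}, 2020.
\bibitem[BE02]{BE02} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2002.
\bibitem[BKZ20]{BKZ20} O.~Bousquet, Y.~Klochkov and N.~Zhivotovskiy. Sharper bounds for uniformly stable algorithms. \emph{COLT}, 2020.
\bibitem[BNS+16]{BNS16} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer and J.~Ullman. Algorithmic stability for adaptive data analysis. \emph{STOC}, 2016.
\bibitem[CG18]{CG18} M.~Campi and S.~Garatti. Wait-and-judge scenario optimization. \emph{Mathematical Programming}, 2018.
\bibitem[Dan45]{Dan45} H.~E.~Daniels. The statistical theory of the strength of bundles of threads. I. \emph{Proc.\ Royal Society A}, 1945.
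\bibitem[Dew26]{Dew26} P.~Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.
\bibitem[DF18]{DF18} C.~Dwork and V.~Feldman. Privacy-preserving prediction. \emph{COLT}, 2018.
\bibitem[DFH+15a]{DFH15a} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold and A.~Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.
\bibitem[DFH+15b]{DFH15b} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold and A.~Roth. Generalization in adaptive data analysis and holdout reuse. \emph{NIPS}, 2015.
\bibitem[DMNS06]{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem[DR17]{DR17} G.~K.~Dziugaite and D.~Roy. Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. \emph{UAI}, 2017.
\bibitem[DW79]{DW79} L.~Devroye and T.~Wagner. Distribution-free inequalities for the deleted and holdout error estimates. \emph{IEEE Trans.\ Information Theory}, 1979.
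\bibitem[FV18]{FV18} V.~Feldman and J.~Vondr\'ak. Generalization bounds for uniformly stable algorithms. \emph{NeurIPS}, 2018.
\bibitem[FV19]{FV19} V.~Feldman and J.~Vondr\'ak. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. \emph{COLT}, 2019.
\bibitem[HRS16]{HRS16} M.~Hardt, B.~Recht and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016.
\bibitem[KB23]{KB23} B.~Kim and R.~F.~Barber. Black-box tests for algorithmic stability. \emph{Information and Inference}, 2023.
\bibitem[KN02]{KN02} S.~Kutin and P.~Niyogi. Almost-everywhere algorithmic stability and generalization error. \emph{UAI}, 2002.
\bibitem[LA21]{LA21} C.~T.~Li and V.~Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. \emph{IEEE Trans.\ Information Theory}, 2021.
\bibitem[LB24]{LB24} Y.~Luo and R.~F.~Barber. The limits of assumption-free tests for algorithm performance. arXiv preprint, 2024.
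\bibitem[LW86]{LW86} N.~Littlestone and M.~Warmuth. Relating data compression and learnability. Manuscript, 1986.
\bibitem[NN26a]{NN26a} T.~Nguyen-Cung and B.~T.~Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.
\bibitem[NN26b]{NN26b} T.~Nguyen-Cung and B.~T.~Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.
\bibitem[Ram74]{Ram74} R.~Ramer. On nonlinear transformations of Gaussian measures. \emph{J.\ Functional Analysis}, 1974.
\bibitem[SNJ23]{SNJ23} T.~Steinke, M.~Nasr and M.~Jagielski. Privacy auditing with one (1) training run. \emph{NeurIPS}, 2023.
\bibitem[SSSS10]{SSSS10} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro and K.~Sridharan. Learnability, stability and uniform convergence. \emph{JMLR}, 2010.
\bibitem[SZ20]{SZ20} T.~Steinke and L.~Zakynthinou. Reasoning about generalization via conditional mutual information. \emph{COLT}, 2020.
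\end{thebibliography}

\end{document}
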